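\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RE}{\mathrm{Re}}
\newcommand{\eps}{\varepsilon}

\title{Approximate Stationarity in the Quadratic Programming Relaxation for MIMO Detection Is CLS-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple-input multiple-output (MIMO) detection can be written exactly as the minimization of a block-linear quadratic function over a product of simplices. Detectors built on this formulation search for a stationary point. Exact stationary points of quadratic programs are known to be hard to compute, whereas inverse-polynomial accuracy is regarded as easy. In this paper, we show that it is not easy when the error of each user is measured against that user's own coefficients. For every $M$-PSK constellation and every $\gamma>0$, computing a stationary point of an $n$-user instance to relative accuracy $n^{-\gamma}$ is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The same holds for multilinear quadratic programs over a box and for mixed equilibria of two-action polymatrix weighted potential games. These problems therefore have no fully polynomial approximation scheme unless all of CLS can be solved in polynomial time. The box-constrained problem stays hard when every coefficient is multiplied by an independent random factor in $[1/2,3/2]$. We also show that detection is cryptographically hard even when the relaxation has exactly one stationary point. The proof makes the unwanted saddle points of a minimization problem act as the maximizing players of a min-max problem.
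\end{abstract}

\section{Introduction}
A multiple-input multiple-output (MIMO) receiver observes
\begin{equation}\label{MIMO}
r=Hx^*+v,
\end{equation}
where $H\in\mathbb C^{m\times n}$ is a known channel, $x^*\in\mathbb C^n$ collects the symbols of $n$ users, and $v\in\mathbb C^m$ is noise. Throughout, $M\geqslant2$ is fixed and the symbols belong to the $M$-phase-shift keying ($M$-PSK) constellation
\[
\mathcal X=\{s_1,\ldots,s_M\},\qquad s_l=\exp(2\pi\mathrm i(l-1)/M).
\]
Maximum-likelihood detection is the NP-hard problem \cite{verdu}
\begin{equation}\tag{P}\label{P}
\min_{x\in\mathcal X^n}\ \|Hx-r\|_2^2.
\end{equation}

Let $Q=(q_{jk})=H^\dagger H$ and $c=-H^\dagger r$. Zhao, Li, Chen, and Liu \cite{zhao} attach to user $j$ a probability vector $\bar t_j\in\mathbb R^M$, put $x_j=\sum_l(\bar t_j)_ls_l$, and delete the diagonal of $Q$. This gives
\begin{equation}\tag{RSQP}\label{RSQP}
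\begin{aligned}
\min_{t\in\mathbb R^{nM}}\quad&f(t)\triangleq\sum_{j\ne k}x_j^\dagger q_{jk}x_k+2\RE(c^\dagger x)\\
\text{s.t.}\quad&\boldsymbol e^\top\bar t_j=1,\quad\bar t_j\geqslant0,\quad j=1,\ldots,n.
\end{aligned}
\end{equation}
The function $f$ is affine in each block, and the optimal vertices of \eqref{RSQP} are exactly the solutions of \eqref{P}. The detector in \cite{zhao} is a penalty method whose accumulation points are stationary for \eqref{RSQP}. Its recovery guarantee is derived by showing that, under eigenvalue conditions on the channel and the noise, only one vertex is stationary. This approach raises two questions. Can an approximately stationary point always be found quickly? Does uniqueness of the stationary point by itself make detection tractable?

Three lines of work bear on these questions. The first gives guarantees for favorable channels. It includes tightness conditions for semidefinite relaxations \cite{jiang,lu}, the error rate of the box relaxation \cite{txh}, and polynomial-time detection at the maximum-likelihood threshold for Gaussian channels \cite{papailiopoulos}. These results do not address channels in which the users arrive with very different powers, which is known as the near--far situation.

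The second line concerns exact stationary points. Their computation lies in the class CLS \cite{dp}, which equals $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{fghs1} and is hard under cryptographic assumptions \cite{hy}. CLS-completeness was proved for polynomials of degree five by Babichenko and Rubinstein \cite{br}, for quadratic programs by Fearnley, Goldberg, Hollender, and Savani \cite{fghs2}, and recently for multilinear quadratic programs by Anagnostides, Panageas, and Yan \cite{apy}; see also \cite{dfi}. The result of \cite{apy} is the closest to ours. These theorems concern exact solutions or exponentially small errors.

The third line concerns coarse approximations. If the tolerance is $\eps$ times the range of the whole objective, a stationary point of a quadratic program can be found in time polynomial in $1/\eps$ \cite{ye}. Minimization is therefore considered easy at inverse-polynomial accuracy, in contrast to min-max optimization, which is PPAD-hard at that accuracy \cite{apsy,bc,bcch}. In a near--far channel, however, a common tolerance places no condition at all on the weak users. The natural requirement is that each user be nearly stationary on its own scale. Such relative notions are standard for \emph{pure} equilibria of potential games \cite{cj}, and Skopalik and V\"ocking \cite{sv} proved PLS-hardness for congestion games in that setting. A stationary point may be fractional, so a hardness proof must also exclude all saddle points. To our knowledge, no CLS-hardness result for this problem was known at inverse-polynomial relative accuracy.

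\medskip\noindent{\bf Contributions.}
We answer both questions negatively, under standard complexity assumptions. First, for every $M\geqslant2$ and $\gamma>0$, computing a stationary point of \eqref{RSQP} to relative accuracy $n^{-\gamma}$ is CLS-complete (Theorem~\ref{thm-main}). We prove the same for multilinear quadratic programs over a box (Theorem~\ref{thm-box}), which strengthens the quadratic programming results of \cite{apy,fghs2}. As a consequence, hardness survives rounding to $O(\log n)$ significant bits, independent fading, and random relative perturbations of constant size. Second, we construct instances of \eqref{RSQP} that have a single stationary point and for which detection is cryptographically hard (Theorem~\ref{thm-unique}).

The proof has two main ingredients. The first is a hierarchy of \emph{latches}, in which a weak variable can trigger a stronger one by presenting a valid certificate. It carries out an exponentially long local search while every variable needs only polynomial precision. Latches have unwanted saddle points, and the second ingredient deals with them. We flatten each saddle into a plateau, on which a minimizing variable obeys the stationarity conditions of a maximizing one. We then couple many plateaus through a hard min-max problem. A latch can fail only if all its copies sit on their plateaus, and in that case they solve the min-max problem.

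Section~\ref{sec-stat} defines the accuracy measure and records the known results that we use. Section~\ref{sec-latch} introduces latch circuits, and Section~\ref{sec-box} turns them into polynomials. Section~\ref{sec-rsqp} proves the results for \eqref{RSQP}, and Section~\ref{sec-conc} concludes.

We write $\boldsymbol e$ for the all-ones vector, $(\cdot)^\dagger$ for the conjugate transpose, and $\partial_j$ for the partial derivative in the $j$-th variable. The \emph{mass} of a set of monomials is the sum of the absolute values of their coefficients. A polynomial is \emph{multilinear} if it has degree at most one in each variable. Inputs have rational real and imaginary parts, written in binary. A search problem \emph{reduces} to another if its instances can be mapped in polynomial time to instances of the other, and every solution can be mapped back in polynomial time. We call a problem CLS-complete if it reduces to a problem in CLS and every problem in CLS reduces to it.

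\section{Approximate Stationarity for MIMO Detection}\label{sec-stat}
In this section, we define the problem, give two upper bounds, and state the hard problems from which we start.

The partial derivative of $f$ with respect to $(\bar t_j)_l$ is
\begin{equation}\label{grad}
p_{jl}(t)=2\RE\Big(s_l^\dagger\Big(c_j+\sum_{k\ne j}q_{jk}x_k\Big)\Big).
\end{equation}
Define the \emph{gap} and the \emph{weight} of user $j$ by
\[
\Delta_j(t)=\sum_l(\bar t_j)_l\,p_{jl}(t)-\min_lp_{jl}(t),\qquad\omega_j=|c_j|+\sum_{k=1}^n|q_{jk}|.
\]
Thus $\Delta_j(t)$ is the largest decrease of $f$ that can be obtained by changing block $j$ alone. A feasible point is stationary exactly when all gaps vanish. We assume that $H$ has no zero column, so that $\omega_j>0$.

\begin{definition}\label{def-stat}
A feasible point $t$ of \eqref{RSQP} is \emph{$\eps$-stationary} if $\Delta_j(t)\leqslant\eps\omega_j$ for $j=1,\ldots,n$.
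\end{definition}

This is the analogue of the componentwise backward error for linear systems \cite{op}. Since $\omega_j\geqslant q_{jj}$, our hardness results also hold when the gap is measured against the received energy $q_{jj}$ of user $j$.

\begin{proposition}\label{prop-upper}
Let $0<\eps\leqslant1$ and $\Gamma=\max_j\omega_j/\min_j\omega_j$.
\begin{itemize}
\item[(i)] An $\eps$-stationary point can be found with at most $4n\Gamma/\eps$ single-symbol updates.
\item[(ii)] Computing an $\eps$-stationary point reduces to a problem in CLS.
\end{itemize}
\end{proposition}
\begin{proof}
(i) While some $\Delta_j>\eps\omega_j$, move block $j$ to its best symbol. Each update lowers $f$ by more than $\eps\min_j\omega_j$, and $|f|\leqslant2\sum_j\omega_j$.

(ii) Replace each $s_l$ by a rational point within distance $\eps/12$. This changes each $p_{jl}$ by at most $\eps\omega_j/2$, so an exact stationary point of the new problem is $\eps$-stationary. Such points are the mixed equilibria of a network coordination game with rational payoffs. Finding one is in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ \cite{cd,dp,fghs1}.
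\end{proof}

Our first hard problem is the following.

\medskip\noindent
\textsc{Line}. We are given a word $w_0$, an integer $L\geqslant1$ in unary, a circuit $\mathsf S$ mapping words of that length to words of the same length, and a Boolean circuit $\mathsf V(w,i)$ defined for $0\leqslant i<2^L$, with $\mathsf V(w_0,0)=1$. We set $\mathsf V(\cdot,2^L)=0$. Find $(w,i)$ such that
\[
\mathsf V(w,i)=1\quad\text{and}\quad\mathsf V(\mathsf S(w),i+1)=0.
\]

Every problem in PLS \cite{jpy} reduces to finding $w$ with $\mathrm{val}(\mathsf S(w))\leqslant\mathrm{val}(w)$, where $\mathrm{val}$ is a circuit with values in $\{0,\ldots,2^L-1\}$. Taking $\mathsf V(w,i)=1$ exactly when $\mathrm{val}(w)\geqslant i$ shows that \textsc{Line} is PLS-hard.

We call an instance a \emph{single line} if there is a $T<2^L$ such that
\[
\mathsf V(w,i)=1\iff i\leqslant T\ \text{ and }\ w=\mathsf S^i(w_0).
\]
Single lines include the instances of \textsc{Sink-of-Verifiable-Line}, which are hard on average if subexponentially secure indistinguishability obfuscation and injective one-way functions exist \cite{bpr}. They also capture the promise version of \textsc{Unique End of Potential Line}, and hence P-matrix linear complementarity and simple stochastic games \cite{fgms}.

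Our second hard problem is due to Bernasconi, Castiglioni, Celli, and Hollender, building on \cite{bc}. A similar result was obtained independently in \cite{apsy}.

\begin{theorem}[{\cite[Theorem 4.1]{bcch}}]\label{thm-minmax}
The following problem is PPAD-hard. Given a polynomial $g(\xi,\eta)$ of degree two with coefficients in $[-1,1]$, and $\rho>0$ with $1/\rho$ polynomially bounded, find $\xi,\eta\in[0,1]^d$ such that
\begin{equation}\label{minmax}
(\xi_i-u)\,\partial_{\xi_i}g(\xi,\eta)\leqslant\rho,\qquad(u-\eta_i)\,\partial_{\eta_i}g(\xi,\eta)\leqslant\rho
\end{equation}
for all $u\in[0,1]$ and $i=1,\ldots,d$.
\end{theorem}

An instance of any problem in CLS thus yields both an instance of \textsc{Line} and an instance of \eqref{minmax}, and it suffices to solve either one. This way of using two problems at once comes from \cite{dp,fghs1}.

\section{Latch Circuits}\label{sec-latch}
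In this section, we restate \textsc{Line} as a system of Boolean conditions arranged in layers. Later, layer $1$ will carry the largest weight. Information may pass from a layer to any later one, but it may pass backward by only one layer at a time.

\begin{definition}\label{def-latch}
A \emph{latch circuit} is a finite set of latches. Each latch has:
\begin{itemize}
\item a layer $\ell\geqslant1$, an output bit $b$, and an output word $y$ of some length $q\geqslant0$; the bit $b$ and the bits of $y$ are called \emph{wires} of layer $\ell$;
\item a \emph{test} $R$, which is a multilinear polynomial of degree at most two in a word $z\in\{0,1\}^q$ and in wires of layers less than $\ell$; it has integer coefficients and is nonnegative on Boolean inputs;
\item a \emph{hint} $h$, which is a list of $q$ wires of layers at most $\ell+1$.
\end{itemize}
Layers and coefficients are written in unary. Given Boolean values of the wires, a latch \emph{accepts} $z$ if $R(z)=0$. The values are \emph{consistent} if every latch satisfies the following.
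\begin{itemize}
\item[(L1)] If $b=1$, then $y$ is accepted. If $b=0$, then $y=0$.
\item[(L2)] If $h$ is accepted, then $b=1$.
\end{itemize}
The circuit is \emph{unambiguous} if three conditions hold: no latch ever accepts two different words; there is at most one consistent assignment; and in that assignment, every latch either accepts its hint or accepts no word.
\end{definition}

\begin{proposition}\label{prop-latch}
\textsc{Line} reduces to finding a consistent assignment of a latch circuit. The reduction maps single lines to unambiguous circuits.
\end{proposition}
\begin{proof}
A latch with $q=0$ and $R=b'b''$ computes the NAND of the wires $b'$ and $b''$. Hence any Boolean circuit can be placed in successive layers. Moreover, for Boolean $\alpha,\alpha',o$, the polynomial
\[
\alpha\alpha'-2(\alpha+\alpha')(1-o)+3(1-o)
\]
is nonnegative and vanishes exactly when $o$ is the NAND of $\alpha$ and $\alpha'$. In both constructions, a square caused by a repeated input is replaced by the variable itself. Summing these polynomials over the gates of a circuit, and adding one minus the output, gives a test. It accepts precisely the words that consist of a satisfying input followed by the correct gate values.

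Create latches $\mathsf L_1,\ldots,\mathsf L_L$, with $\mathsf L_k$ in layer $k$ and with outputs $b_k,y_k$. Put $i_k=\sum_{j\leqslant k}b_j2^{L-j}$. The test of $\mathsf L_k$ accepts a word $w$, followed by its gate values, when
\[
\mathsf V(w,i_{k-1}+2^{L-k})=1.
\]
In layers $L+1,\ldots,\Lambda-1$, place a Boolean circuit that performs two tasks. It first extracts the word $w$ held by the last $\mathsf L_k$ with $b_k=1$, taking $w=w_0$ if there is none. It then computes a word $\widehat h_k$ for each $k$. If $b_k=1$, then $\widehat h_k=y_k$. Otherwise $\widehat h_k$ is $\mathsf S(w)$ followed by its gate values in the test of $\mathsf L_k$.

Finally, place a copy of $\mathsf L_k$, with the same test and new outputs, in each of the layers $k+1,\ldots,\Lambda$. Together with $\mathsf L_k$, these copies form a chain. The last copy has hint $\widehat h_k$, and every other member has the output word of the next one as its hint. By (L1) and (L2), applied backward along the chain,
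\begin{equation}\label{chain}
\text{if $\widehat h_k$ is accepted, then every member of the chain has output bit }1.
\end{equation}

Consider a consistent assignment and let $i=i_L$. By (L1), $\mathsf V(w,i)=1$. Suppose that $\mathsf V(\mathsf S(w),i+1)=1$. Then $i+1<2^L$, so there is a last index $k$ with $b_k=0$, and $i+1=i_{k-1}+2^{L-k}$. Hence $\widehat h_k$ is accepted, and \eqref{chain} gives $b_k=1$. This contradiction shows that $(w,i)$ solves \textsc{Line}.

For a single line, every test accepts at most one word, and the solution has $i=T$. This determines all $b_k$ and $y_k$, and therefore all gates. If $b_k=1$, then $\widehat h_k=y_k$ is accepted, so every member of chain $k$ has hint $y_k$ and outputs $(1,y_k)$. If $b_k=0$, then $i_{k-1}+2^{L-k}>T$, so its members accept no word and output zeros. A gate has only the empty word to accept or reject, and that word is its hint. Thus the circuit is unambiguous.
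\end{proof}

\begin{remark}
Binary search whose negative answers are corrected by counterexamples is a familiar description of PLS, related to the witnessing theorem of Buss and Kraj\'i\v cek \cite{bk}. Separate checking circuits for the bits of an improvement also appear in \cite{sv}.
\end{remark}

\section{Hardness for Box-Constrained Problems}\label{sec-box}
In this section, we combine a latch circuit and a min-max instance into one cubic polynomial. We then lower its degree.

\begin{definition}\label{def-scaled}
A \emph{scaled system} $(\Phi,W)$ is a polynomial $\Phi$ on $[0,1]^N$ together with positive rationals $W_j$, such that the monomials containing $u_j$ have mass at most $W_j$. A point $u\in[0,1]^N$ is an \emph{$\eps$-equilibrium} if, for every $j$,
\[
\partial_j\Phi(u)>\eps W_j\ \Longrightarrow\ u_j=0,\qquad
\partial_j\Phi(u)<-\eps W_j\ \Longrightarrow\ u_j=1.
\]
The system is \emph{$\eps$-rigid} if it has only one $\eps$-equilibrium and that point is a vertex.
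\end{definition}

The $0$-equilibria are the Karush--Kuhn--Tucker (KKT) points. A global minimizer is an $\eps$-equilibrium for every $\eps\geqslant0$, so equilibria always exist.

\subsection{Construction of the Objective}
Fix a latch circuit and an instance $(g,\rho)$ of \eqref{minmax}. Let $B\geqslant2$ be an integer bounding $d$, $1/\rho$, the number of wires, and the total mass of all tests. The total length of all hints is then also at most $B$. Set
\[
K=10^3B^3,\qquad\tau=K^{-2},\qquad\theta=2B/K.
\]
Every wire becomes a variable in $[0,1]$. For a latch with test $R$ and hint $h$, define
\[
P(z)=R(z)+4B\sum_{j=1}^qz_j(1-z_j),\qquad D(z)=\sum_{j=1}^q(z_j+h_j-2z_jh_j).
\]
We have $P\geqslant0$ on the cube, because $R$ is multilinear. If $h$ is Boolean, then $D(z)=\|z-h\|_1$.

Each latch receives its own vector $\xi\in[0,1]^d$ and $d$ \emph{cells}. Cell $i$ has a content $z^i\in[0,1]^q$ and five variables $a^i,\beta^i,\mu^i,\lambda^i,e^i\in[0,1]$. We omit the index $i$ when discussing one cell. The energy of a cell is
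\begin{equation}\label{cell}
E=K^9aP(z)+K^8\beta\big(\tfrac12-a\big)+\mu\big(a-\tfrac14\big)+K\big((1+\lambda)D(z)-\tfrac12\lambda\big)-2\lambda a.
\end{equation}
The first term allows the activity $a$ to be large only when the content is accepted. The next two terms make the energy rise for $a<1/4$, stay flat on $[1/4,1/2]$, and fall steeply for $a>1/2$. The variable $\lambda$ detects that the content equals the hint, in which case the last term removes the barrier.

The energy of the latch is
\begin{equation}\label{latch}
\begin{aligned}
\Phi_{\mathsf L}={}&\sum_{i=1}^dE^i+K^{-1}g(\xi,\widetilde\eta)+K^7\sum_{i=1}^de^i\Big(\tfrac12-\beta^i+\sum_{k<i}\beta^k\Big)\\
&+K^6\,b\Big(\tfrac12-\sum_{i=1}^de^i\Big)+K^6\sum_{j=1}^qy_j\Big(\tfrac12-\sum_{i=1}^de^iz^i_j\Big),
\end{aligned}
\end{equation}
where $\widetilde\eta_i=4a^i-1$. The last three terms copy the first active cell to the outputs, using decreasing weights as in \cite{krentel}. The full objective is the cubic polynomial
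\[
\Phi=\sum_{\mathsf L}K^{-4\ell(\mathsf L)}\Phi_{\mathsf L}.
\]

Give the scale $W=K^{10-4\ell}$ to every variable of a latch in layer $\ell$, including its outputs. This defines a scaled system. Indeed, each $E^i$ has mass at most $10B^2K^9$, so $\Phi_{\mathsf L}$ has mass at most $K^{10}/2$. A wire of layer $\ell$ occurs in hints only in layers at least $\ell-1$, and in tests only in layers at least $\ell+1$. In units of $K^{-4\ell}$, these occurrences have mass at most $6B^2K^5$ and $B^2K^5$, respectively. The construction takes polynomial time.

\subsection{Properties of the Equilibria}
Fix a $K^{-12}$-equilibrium. For a variable $u$ of a latch in layer $\ell$, write $G_u=K^{4\ell}\,\partial\Phi/\partial u$. The equilibrium conditions read
\begin{equation}\label{rule}
G_u>\tau\ \Longrightarrow\ u=0,\qquad G_u<-\tau\ \Longrightarrow\ u=1.
\end{equation}
For the variables of cell $i$, differentiation gives
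\begin{align}
G_a&=K^9P(z)-K^8\beta+\mu-2\lambda+\pi_i,\label{Ga}\\
G_{z_j}&=K^9a\,\partial_jP(z)+K(1+\lambda)(1-2h_j)-K^6ey_j,\label{Gz}\\
G_\lambda&=K\big(D(z)-\tfrac12\big)-2a,\label{Gl}
\end{align}
where $\pi_i=4K^{-1}\partial_{\eta_i}g(\xi,\widetilde\eta)$. The first derivatives of $g$ are at most $10B$ in absolute value on $[-3,3]^{2d}$, so $|\pi_i|\leqslant1/10$. We also have $G_\mu=a-\frac14$ and $|G_\beta-K^8(\frac12-a)|\leqslant BK^7$. Therefore
\begin{equation}\label{flags}
\begin{aligned}
\mu>0&\ \Longrightarrow\ a\leqslant\tfrac14+\theta,&\qquad\mu<1&\ \Longrightarrow\ a\geqslant\tfrac14-\theta,\\
\beta>0&\ \Longrightarrow\ a\geqslant\tfrac12-\theta,&\beta<1&\ \Longrightarrow\ a\leqslant\tfrac12+\theta.
\end{aligned}
\end{equation}
Call a cell \emph{on} if $a=\beta=1$, and \emph{off} if $\beta<1/K$.

\begin{lemma}\label{lem-cell}
Suppose that the wires in the test of a latch are Boolean. Then each of its cells has the following properties.
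\begin{itemize}
\item[(i)] If $a>0$, there is an accepted word $\widehat z$ with $\|z-\widehat z\|_1\leqslant1/8$ and $(1-2\widehat z_j)\partial_jP(z)\geqslant2$ for all $j$.
\item[(ii)] If $a\geqslant1/8$, then $z$ is an accepted Boolean word, and so $P(z)=0$.
\item[(iii)] The cell is either on or off.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $a>0$, we have $G_a\leqslant\tau$. By \eqref{Ga}, $P(z)\leqslant(K^8+3)/K^9\leqslant1/4$. Let $\widehat z$ be a nearest vertex to $z$. From $z_j(1-z_j)\geqslant|z_j-\widehat z_j|/2$ we get $\|z-\widehat z\|_1\leqslant1/(8B)$. Since $|\partial_jR|\leqslant B$, it follows that $R(\widehat z)\leqslant1/4+1/8$. This value is a nonnegative integer, so it is zero. Finally,
\[
(1-2\widehat z_j)\partial_jP(z)\geqslant4B(1-2|z_j-\widehat z_j|)-B\geqslant2B.
\]

(ii) By (i) and \eqref{Gz}, $(1-2\widehat z_j)G_{z_j}\geqslant K^9/4-2K-K^6>\tau$. Hence $z=\widehat z$ by \eqref{rule}.

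(iii) If $\beta\geqslant1/K$, then $a\geqslant1/8$ by \eqref{flags}, so $P(z)=0$. Thus $G_a\leqslant-K^7+2$ and $a=1$. Now \eqref{flags} gives $\beta=1$.
\end{proof}

\begin{lemma}\label{lem-wires}
All wires are Boolean and satisfy {\rm(L1)}. In each latch, $e^i=1$ for the first cell that is on and $e^i=0$ for all other cells. Moreover, $b=1$ exactly when some cell is on.
\end{lemma}
\begin{proof}
We use induction on the layer. Lemma~\ref{lem-cell} applies to the current layer, since it assumes nothing about the hint. By part (iii), the quantity $\frac12-\beta^i+\sum_{k<i}\beta^k$ is at most $-1/4$ for the first cell that is on, and at least $1/4$ for every other cell. It enters $G_{e^i}$ with the factor $K^7$, and the remaining terms are at most $BK^6$ in absolute value. This determines $e^i$ as claimed.

By part (ii), the sums $\sum_ie^i$ and $\sum_ie^iz^i_j$ are now Boolean. Hence the term of \eqref{latch} that defines a wire contributes $\pm K^6/2$ to its normalized derivative. Its occurrences in hints contribute at most $K^4\cdot2K\cdot B^2$ in absolute value, and its occurrences in tests at most $K^{-4}\cdot K^9\cdot B^2$. The total, $3B^2K^5$, is less than $K^6/4$. By \eqref{rule},
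\[
b=\sum_ie^i,\qquad y=\sum_ie^iz^i.
\]
Together with part (ii), this proves (L1).
\end{proof}

It remains to examine (L2).

\begin{lemma}\label{lem-fail}
Suppose that a latch accepts its hint and has $b=0$. Then in every one of its cells, $a\geqslant1/8$, $z$ is an accepted word different from $h$, and $\lambda=0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-wires}, every cell is off and has $e=0$. In particular, $a<1$ by \eqref{flags}.

We first show that $z\ne h$. If $z=h$, then $P(z)=D(z)=0$, and \eqref{Gl} gives $\lambda=1$. Then $G_a\leqslant1-2+1/10<-\tau$, which contradicts $a<1$.

If $a=0$, then $(1-2h_j)G_{z_j}\geqslant K$ for every $j$ by \eqref{Gz}. This forces $z=h$, which was excluded.

Suppose that $0<a<1/8$. By \eqref{flags}, $\mu=1$ and $\beta=0$. Since $G_a\leqslant\tau$ and $P\geqslant0$, equation \eqref{Ga} gives $\lambda>0$. Thus $G_\lambda\leqslant\tau$, so $\|z-h\|_1\leqslant1/2+1/K$. The word $\widehat z$ of Lemma~\ref{lem-cell}(i) then satisfies $\|\widehat z-h\|_1<1$, so $\widehat z=h$. The first two terms of \eqref{Gz} therefore have the same sign, and again $(1-2h_j)G_{z_j}\geqslant K$. This also forces $z=h$.

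Hence $a\geqslant1/8$, and $z$ is accepted by Lemma~\ref{lem-cell}(ii). Since $z\ne h$, we have $D(z)\geqslant1$, and \eqref{Gl} gives $\lambda=0$.
\end{proof}

The next lemma is the central step. It shows that a failing latch reveals a solution of the min-max problem.

\begin{lemma}\label{lem-plateau}
In the situation of Lemma~\ref{lem-fail}, let $\eta$ be the projection of $\widetilde\eta$ onto $[0,1]^d$. Then $(\xi,\eta)$ satisfies \eqref{minmax}.
\end{lemma}
\begin{proof}
In every cell we have $0<a<1$, $P(z)=0$, and $\lambda=0$. Hence
\begin{equation}\label{balance}
|\mu^i-K^8\beta^i+\pi_i|\leqslant\tau.
\end{equation}
If $a^i<\frac14-\theta$, then $\mu^i=1$ and $\beta^i=0$, which contradicts \eqref{balance}. Also $a^i\leqslant\frac12+\theta$, because the cell is off. Thus $\|\eta-\widetilde\eta\|_\infty\leqslant4\theta$.

Let $\widetilde g_i=\partial_{\eta_i}g(\xi,\widetilde\eta)=K\pi_i/4$. By \eqref{flags} and \eqref{balance}, there are three cases.
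\begin{itemize}
\item If $\pi_i>\tau$, then $\beta^i>0$, so $\eta_i\geqslant1-4\theta$.
\item If $\pi_i<-\tau$, then $\mu^i>0$, so $\eta_i\leqslant4\theta$.
\item If $|\pi_i|\leqslant\tau$, then $|\widetilde g_i|\leqslant1/K$.
\end{itemize}
Since $|\widetilde g_i|\leqslant10B$, each case gives $(u-\eta_i)\widetilde g_i\leqslant40B\theta$ for all $u\in[0,1]$.

The variable $\xi_i$ occurs only in $K^{-1}g$. So \eqref{rule} gives $(\xi_i-u)\partial_{\xi_i}g(\xi,\widetilde\eta)\leqslant1/K$ for all $u\in[0,1]$. Replacing $\widetilde\eta$ by $\eta$ changes each first derivative of $g$ by at most $12B\theta$. Both expressions in \eqref{minmax} are therefore at most
\[
52B\theta=104B^2/K\leqslant1/B\leqslant\rho.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm-cubic}
From any $K^{-12}$-equilibrium of $(\Phi,W)$, one can obtain in polynomial time either a consistent assignment of the latch circuit or a solution of \eqref{minmax}. If the circuit is unambiguous, then the system obtained by taking $d=1$, $g=0$, and omitting the variables $\xi$ is $K^{-12}$-rigid, and its equilibrium contains the consistent assignment.
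\end{theorem}
\begin{proof}
The first statement follows from Lemmas~\ref{lem-wires} and \ref{lem-plateau}.

In an unambiguous circuit, the conclusion of Lemma~\ref{lem-fail} is impossible. So the wires form the unique consistent assignment. If a latch accepts its hint, its cell is on. Then $a=\beta=e=1$ and $\mu=0$, and $z=h$ because only one word is accepted. If a latch accepts no word, then $a=0$ by Lemma~\ref{lem-cell}(i). Then $\beta=e=0$ and $\mu=1$, and $z=h$ by \eqref{Gz}. In both cases $\lambda=1$ by \eqref{Gl}. Every variable thus has a prescribed Boolean value.
\end{proof}

\subsection{Multilinear Quadratic Programs}
Because the construction tolerates inverse-polynomial errors, its degree can be lowered by approximation.

\begin{proposition}\label{prop-degree}
Let $(\Phi,W)$ be a scaled system of degree at most three and let $0<\eps\leqslant1$. In time polynomial in its size and $1/\eps$, one can construct a multilinear quadratic scaled system such that any of its $(\eps/3000)$-equilibria yields an $\eps$-equilibrium of $(\Phi,W)$. If $(\Phi,W)$ is $\eps$-rigid, the new system is $(\eps/3000)$-rigid.
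\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm-box}
For every fixed $\gamma>0$, computing an $N^{-\gamma}$-equilibrium of a multilinear quadratic scaled system in $N$ variables is CLS-complete. Single lines reduce to instances that are $N^{-\gamma}$-rigid.
\end{theorem}
\begin{proof}
Exact KKT points can be computed in CLS \cite{fghs2}. For hardness, reduce a given CLS problem to both \textsc{Line} and \eqref{minmax}. Then apply Proposition~\ref{prop-latch}, Theorem~\ref{thm-cubic}, and Proposition~\ref{prop-degree}. The resulting accuracy $\eps$ is inverse polynomial. Take polynomially many disjoint copies of the system, so that $N^{-\gamma}\leqslant\eps$. For single lines, use the second statement of each of these three results. Disjoint copies preserve rigidity.
\end{proof}

\begin{remark}\label{rem-games}
Let player $j$ choose $u_j\in\{0,1\}$ and pay the sum of the monomials containing $u_j$, divided by $W_j$. This is a polymatrix game with costs in $[-1,1]$ and with weighted potential $\Phi$. Its $\eps$-well-supported Nash equilibria are exactly the $\eps$-equilibria. Theorem~\ref{thm-box} therefore shows that approximate mixed equilibria of these games are CLS-complete at inverse-polynomial accuracy. By the next lemma, the same holds for ordinary $\eps$-Nash equilibria.
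\end{remark}

\begin{lemma}\label{lem-round}
Let $(\Psi,W)$ be a multilinear quadratic scaled system and let $0<\eps\leqslant1/2$. Suppose that $u\in[0,1]^N$ satisfies
\[
(u_j-u')\,\partial_j\Psi(u)\leqslant\eps^2W_j/4\quad\text{for all $j$ and all }u'\in[0,1].
\]
Moving each coordinate that is within $\eps/2$ of $0$ or $1$ to that endpoint gives an $\eps$-equilibrium.
\end{lemma}
\begin{proof}
If the new coordinate $j$ is positive, then $u_j>\eps/2$, so $\partial_j\Psi(u)\leqslant\eps W_j/2$. The move changes this derivative by at most $\eps W_j/2$. The case of a new coordinate less than one is symmetric.
\end{proof}

\section{Hardness of Problem (RSQP)}\label{sec-rsqp}
In this section, we realize scaled systems by MIMO channels and prove the main results.

\subsection{Construction of the Channel}
Let $(\Psi,W)$ be a multilinear quadratic scaled system in $n$ variables. In terms of $\sigma_j=2u_j-1$, write
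\[
\Psi=\mathrm{const}+\sum_{j<k}J_{jk}\sigma_j\sigma_k+\sum_jF_j\sigma_j,
\]
where $J$ is symmetric with zero diagonal. Then $|F_j|+\sum_k|J_{jk}|\leqslant W_j/2$.

Let $\zeta=\exp(\mathrm i\pi/M)$ and $\kappa=\sin(\pi/M)$. If $M\geqslant3$, fix an integer $A$ with $A(\cos\frac\pi M-\cos\frac{3\pi}M)\geqslant2$. If $M=2$, take $A=1$. Put
\[
c_j=\zeta(-AW_j+\mathrm i\kappa F_j).
\]
The channel has two kinds of receive antennas.
\begin{itemize}
\item For each $j<k$ with $J_{jk}\ne0$, one row of $H$ has the entries $\sqrt{|J_{jk}|}$ and $\mathrm{sign}(J_{jk})\sqrt{|J_{jk}|}$ in columns $j$ and $k$. The corresponding entry of $r$ is zero.
\item For each $j$, one row has the entry $\sqrt{2W_j}$ in column $j$. The corresponding entry of $r$ is $-c_j/\sqrt{2W_j}$.
\end{itemize}
All other entries are zero. Thus $c=-H^\dagger r$ and
\begin{equation}\label{data}
q_{jk}=J_{jk}\ \ (j\ne k),\qquad q_{jj}\geqslant2W_j,\qquad\omega_j\leqslant(A+3)W_j.
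\end{equation}
These data may be irrational. The next lemma allows us to round them, and also to perturb them further.

\begin{lemma}\label{lem-embed}
Let $0<\eps\leqslant1/2$ and $\delta=\kappa^2\eps^2/32$. Consider any instance of \eqref{RSQP} whose data $(\widetilde Q,\widetilde c)$ satisfy
\begin{equation}\label{close}
|\widetilde c_j-c_j|+\sum_{k\ne j}|\widetilde q_{jk}-q_{jk}|\leqslant\delta W_j,\qquad j=1,\ldots,n.
\end{equation}
\begin{itemize}
\item[(i)] Every feasible $t$ whose gaps for this instance satisfy $\widetilde\Delta_j(t)\leqslant\delta W_j$ for all $j$ yields an $\eps$-equilibrium of $(\Psi,W)$ in polynomial time.
\item[(ii)] If $(\Psi,W)$ is $\eps$-rigid, the instance has exactly one stationary point $t^*$. It is a vertex, and in every block, each $t$ as in {\rm(i)} gives probability greater than $1/2$ to the symbol chosen by $t^*$.
\end{itemize}
\end{lemma}
\begin{proof}
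We first record two properties of the unperturbed instance. The inner expression in \eqref{grad} differs from $-AW_j\zeta$ by at most $W_j/2$. Also $\RE(s_l^\dagger\zeta)$ equals $\cos\frac\pi M$ for $l=1,2$ and is at most $\cos\frac{3\pi}M$ for $l\geqslant3$. Hence, at every feasible point,
\begin{equation}\label{edge}
p_{jl}\geqslant\max\{p_{j1},p_{j2}\}+2W_j,\qquad l\geqslant3.
\end{equation}
Next, let $t(u)$ have the blocks $(1-u_j,u_j,0,\ldots,0)$. At this point $x_j=\zeta(\cos\frac\pi M+\mathrm i\kappa\sigma_j)$. Substitution gives
\begin{equation}\label{restrict}
f(t(u))=2\kappa^2\Psi(u)+\mathrm{const},\qquad p_{j2}-p_{j1}=2\kappa^2\partial_j\Psi(u).
\end{equation}

(i) By \eqref{close}, $|\widetilde p_{jl}-p_{jl}|\leqslant2\delta W_j$, so $\Delta_j(t)\leqslant5\delta W_j$. By \eqref{edge}, each block gives total probability at most $5\delta/2$ to the symbols $l\geqslant3$. Move this probability to whichever of the first two symbols has the smaller $p_{jl}(t)$, and call the result $t(u)$. With the derivatives held fixed, this does not increase any gap. Each $x_k$ moves by at most $5\delta$, so each $p_{jl}$ changes by at most $5\delta W_j$. Hence $\Delta_j(t(u))\leqslant15\delta W_j$. By \eqref{restrict},
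\[
(u_j-u')\,\partial_j\Psi(u)\leqslant\frac{15\delta}{2\kappa^2}W_j\leqslant\frac{\eps^2}4W_j\quad\text{for all }u'\in[0,1],
\]
and Lemma~\ref{lem-round} applies.

(ii) Let $u^*$ be the unique $\eps$-equilibrium and put $t^*=t(u^*)$. At a stationary point of the perturbed instance, every symbol $l$ in the support of block $j$ satisfies $p_{jl}-\min_{l'}p_{jl'}\leqslant4\delta W_j$. By \eqref{edge}, the point has the form $t(u)$. By \eqref{restrict} and $2\delta/\kappa^2\leqslant\eps$, the vector $u$ is an $\eps$-equilibrium. So $u=u^*$. A stationary point exists by compactness. Finally, the rounding in (i) must return $u^*$. Thus the original probability of the correct symbol is at least $1-\eps/2-5\delta/2>1/2$.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{thm-main}
Fix $M\geqslant2$ and $\gamma>0$. Computing an $n^{-\gamma}$-stationary point of \eqref{RSQP} is CLS-complete. Hardness holds for instances with all of the following properties.
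\begin{itemize}
\item[(i)] The matrix $H$ is real, has $m\geqslant n$, and has at most two nonzero entries in each row. The matrix $Q-\frac12\mathrm{Diag}(q_{11},\ldots,q_{nn})$ is positive definite.
\item[(ii)] Each entry of $H$ and $r$ has $O(\log n)$ significant bits.
\item[(iii)] The reduction remains correct if each entry of $H$ and $r$ is multiplied by an arbitrary complex factor within distance $n^{-\gamma}$ of one.
\end{itemize}
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{prop-upper}(ii). For hardness, take a system $(\Psi,W)$ from Theorem~\ref{thm-box}, with inverse-polynomial accuracy $\eps\leqslant1/2$. Let $\delta$ be as in Lemma~\ref{lem-embed} and put $\delta'=\delta/(4(A+3))$. Replace the system by polynomially many disjoint copies, so that $n^{-\gamma}\leqslant\delta'/3$. Construct $(H,r)$ as above and round each nonzero entry with relative error at most $\delta'/3$. This needs $O(\log n)$ significant bits. Property (i) follows from \eqref{data} by strict diagonal dominance, which the rounding preserves.

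After the rounding and any perturbation in (iii), each entry has relative error at most $\delta'$. Each $c_j$ and each off-diagonal $q_{jk}$ is, up to sign, a single product of two entries, and $q_{jj}$ is a sum of squared moduli. All these numbers therefore have relative error at most $3\delta'$. By \eqref{data}, condition \eqref{close} holds and $\widetilde\omega_j\leqslant4(A+3)W_j$. An $n^{-\gamma}$-stationary point thus satisfies $\widetilde\Delta_j\leqslant\delta W_j$, and Lemma~\ref{lem-embed}(i) completes the reduction.
\end{proof}

In particular, no algorithm finds $\eps$-stationary points in time polynomial in the input length and $1/\eps$, unless every problem in CLS can be solved in polynomial time. Thus the factor $\Gamma$ in Proposition~\ref{prop-upper}(i) cannot be replaced by a power of $\log\Gamma$ in any efficient method, under the same proviso.

\begin{theorem}\label{thm-unique}
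Fix $M\geqslant2$ and $\gamma>0$. Every single line can be transformed in polynomial time into a pair $(H,r)$ that satisfies {\rm(i)--(iii)} of Theorem~\ref{thm-main} and has the following properties.
\begin{itemize}
\item[(a)] Problem \eqref{RSQP} has exactly one stationary point $t^*$, which is the vertex representing the unique solution of \eqref{P}.
\item[(b)] Choosing the largest entry in each block of any $n^{-\gamma}$-stationary point gives $t^*$.
\item[(c)] The end of the line can be read from $t^*$ in polynomial time.
\end{itemize}
\end{theorem}
\begin{proof}
Repeat the preceding proof with a rigid system from Theorem~\ref{thm-box}, and apply Lemma~\ref{lem-embed}(ii). Every solution of \eqref{P} gives a global minimizer of \eqref{RSQP}. This minimizer is stationary, so it equals $t^*$.
\end{proof}

\begin{remark}
Theorem~\ref{thm-unique} does not conflict with the guarantee in \cite{zhao}. The hypotheses there are quantitative and already imply that a semidefinite relaxation is tight. The theorem shows that their qualitative consequence, the absence of spurious stationary points, is not enough for efficient detection.
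\end{remark}

\subsection{Random Perturbations}
For random perturbations, the size $n^{-\gamma}$ can be replaced by a constant. Below, \emph{hard} means that a polynomial-time algorithm succeeding with probability at least $1/2$ for every choice of the unperturbed data would give randomized polynomial-time algorithms for all of CLS. The random factors are drawn from a fixed, efficiently samplable distribution with rational real and imaginary parts. The first corollary covers, for example, discretized Rician fading.

\begin{corollary}
Let $\phi$ be a complex random variable with mean one and finite fourth moment. Computing an $n^{-\gamma}$-stationary point of \eqref{RSQP} is hard when every entry of $H$ and $r$ is multiplied by an independent copy of $\phi$.
\end{corollary}
\begin{proof}
In the proof of Theorem~\ref{thm-main}, take enough disjoint copies that also $n^{-\gamma}\leqslant\delta'/\mathbb E|\phi|^2$. Repeat every row of the rounded $(H,r)$ exactly $T$ times. After the perturbation, divide $(Q,c)$ by $T$; this does not affect Definition~\ref{def-stat}. Each $c_j$ and each off-diagonal $q_{jk}$ has now been multiplied by an average of $T$ independent variables with mean one and bounded variance. Each diagonal entry has mean $\mathbb E|\phi|^2q_{jj}$ and variance $O(q_{jj}^2/T)$. By Chebyshev's inequality, for a polynomially large $T$ all these numbers have relative deviation at most $\delta'$ from their means, with probability at least $9/10$. On this event, \eqref{close} holds and $\widetilde\omega_j\leqslant4\mathbb E|\phi|^2(A+3)W_j$. Lemma~\ref{lem-embed}(i) applies.
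\end{proof}

The second corollary perturbs the coefficients of the quadratic program directly. This is the relative perturbation model of smoothed analysis \cite{st}. By contrast, local search for the maximum cut takes quasi-polynomial time under additive perturbations \cite{er}.

\begin{corollary}
Let $\phi\in[1/2,3/2]$ be a random variable with mean one. Computing a KKT point of a multilinear quadratic polynomial over the unit cube is hard when every coefficient is multiplied by an independent copy of $\phi$.
\end{corollary}
\begin{proof}
Take a system $(\Psi,W)$ in $N$ variables from Theorem~\ref{thm-box}, with accuracy $\eps\leqslant1/2$. Add a variable $u_0$, replace each linear term $\alpha_{j0}u_j$ by $\alpha_{j0}u_ju_0$, and add the term $-(1+4\sum_j|\alpha_{j0}|)u_0$. Write $\alpha_{jk}$ for the coefficient of $u_ju_k$. Replace each $u_j$, $j\geqslant0$, by the average of the entries of a vector $U_j\in[0,1]^T$. Expand the result and perturb its coefficients.

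The derivative in every entry of $U_0$ is negative, so $U_0=\boldsymbol e$ at a KKT point. For $j\geqslant1$, the gradient in $U_j$, multiplied by $T$, then equals
\[
\partial_j\Psi(u)\boldsymbol e+\frac1T\sum_k\alpha_{jk}Z_{jk}U_k.
\]
Here each $Z_{jk}$ is a $T\times T$ matrix with independent mean-zero entries in $[-1/2,1/2]$. For fixed $\sigma\in\{\pm1\}^T$ and $U\in\{0,1\}^T$, Hoeffding's inequality gives $\mathbb P(\sigma^\top Z_{jk}U>T^{3/2})\leqslant\exp(-2T)$. By a union bound and convexity, with probability at least $1-(N+1)^2\exp(-T/2)$ we have
\[
\|Z_{jk}U\|_1\leqslant T^{3/2}\quad\text{for all $j,k$ and all }U\in[0,1]^T.
\]
On this event, averaging the KKT conditions over the entries of $U_j$ gives $(u_j-u')\partial_j\Psi(u)\leqslant W_j/\sqrt T$ for all $u'\in[0,1]$. Choose $T\geqslant16\eps^{-4}+10N$ and apply Lemma~\ref{lem-round}.
\end{proof}

\section{Conclusions}\label{sec-conc}
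We have shown that finding a stationary point of \eqref{RSQP} is CLS-complete at inverse-polynomial relative accuracy, and that the difficulty survives random relative perturbations of the data. The hardness of stationarity in quadratic programming therefore does not depend on high precision. A wide range of scales is enough. We have also shown that a landscape with a single stationary point can still be cryptographically hard to minimize.

These are worst-case results. Our channels have a very large ratio between the strongest and the weakest user, and by Proposition~\ref{prop-upper}(i) a superpolynomial ratio is unavoidable. They do not describe the equal-power Gaussian channels on which the detector of \cite{zhao} performs well. We have not proved hardness for a constant $\eps$ in Definition~\ref{def-stat}, and we leave that question open.

\appendix
\section{Proof of Proposition~\ref{prop-degree}}\label{app}
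We first remove the cubic terms and then the squares. The first step uses polarization and threshold variables, as in \cite{bcch}. What must be checked here is that the errors are small on the scale of every variable.

\medskip\noindent{\bf Removing cubic terms.}
The identity
\[
24\,u_iu_ju_k=\sum_{\sigma,\sigma'\in\{\pm1\}}\sigma\sigma'(u_i+\sigma u_j+\sigma'u_k)^3
\]
holds also when indices coincide. It writes a cubic monomial with coefficient $\alpha\ne0$ as a sum of four terms $\frac{|\alpha|}{24}X^3$. Each $X$ is a linear form in the variables of that monomial, with integer coefficients and mass at most $3$. In particular, $X\in[-3,3]$.

Let $T=\lceil27/\eps\rceil$. Divide $[-3,3]$ into $6T$ equal intervals with midpoints $\vartheta_k$, and put $\varpi_k=(24-6\vartheta_k)/T$. Then $0<\varpi_k\leqslant42/T$ and $\sum_k\varpi_k=144$. Replace $X^3$ by
\begin{equation}\label{cube}
12X^2+99X+\sum_{k=1}^{6T}\varpi_k\nu_k(\vartheta_k-X),
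\end{equation}
with new variables $\nu_k\in[0,1]$. Give $\nu_k$ the scale $6\varpi_k|\alpha|/24$, and give each old variable the scale $140W_j$. These scales are admissible. Indeed, the monomials of \eqref{cube} that contain old variables have mass at most $108+297+432=837$, and $4\cdot837/24<140$.

Consider a $1/(24T)$-equilibrium of the new system. The conditions for $\nu_k$ give $\nu_k=1$ if $\vartheta_k<X-1/(4T)$, and $\nu_k=0$ if $\vartheta_k>X+1/(4T)$. The midpoint rule is exact for affine functions, so $\sum_k\varpi_k\nu_k$ differs by at most $42/T$ from
\[
\int_{-3}^X(24-6\vartheta)\,d\vartheta=24X+99-3X^2.
\]
Hence the derivative of \eqref{cube} in $X$ differs from $3X^2$ by at most $42/T$. The error in the derivative with respect to $u_j$ is therefore at most $4\cdot3\cdot42\,W_j/(24T)=21W_j/T$. Adding the tolerance $140W_j/(24T)$ gives less than $27W_j/T\leqslant\eps W_j$. So the old variables form an $\eps$-equilibrium of $(\Phi,W)$.

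If they form a vertex, each $X$ is an integer. It is then at distance at least $1/(2T)$ from every midpoint, so every $\nu_k$ has a prescribed Boolean value. Thus this step preserves rigidity.

\medskip\noindent{\bf Removing squares.}
Denote the resulting quadratic system by $(\Phi',W')$. Put $\eps'=1/(24T)$ and $T'=4/\eps'$. Replace each variable $u_j$ by the average of $T'$ variables $u_{j1},\ldots,u_{jT'}$, expand, and delete all monomials $u_{jk}^2$. The result $\Psi$ is multilinear, and the scale $2W'_j/T'$ is admissible for $u_{jk}$. If $\alpha_{jj}$ is the coefficient of $u_j^2$ in $\Phi'$, then
\[
T'\,\frac{\partial\Psi}{\partial u_{jk}}=\partial_j\Phi'(u)-\frac{2\alpha_{jj}u_{jk}}{T'}.
\]
Consider an $(\eps'/4)$-equilibrium of $\Psi$. If $u_j>0$, then some $u_{jk}>0$, and so
\[
\partial_j\Phi'(u)\leqslant\frac{\eps'}2W'_j+\frac2{T'}W'_j=\eps'W'_j.
\]
The case $u_j<1$ is symmetric. Thus the averages form an $\eps'$-equilibrium of $(\Phi',W')$. A Boolean average determines all its copies, so rigidity is again preserved. Finally, $\eps'/4=1/(96T)\geqslant\eps/3000$. \qed

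\end{document}
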